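\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks,unicode]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rec}{\textnormal{\textsc{VCI-Recovery}}}
\newcommand{\poly}{\operatorname{poly}}

\title{Recovering Interval Preferences in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for bridging in participatory budgeting on voter--candidate interval
(VCI) profiles use an interval for every voter and project. An election supplies
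only ballots. For \(n\) voters and \(m\) projects, we decide whether such
intervals exist, and construct them, in time
\(2^{O(\sqrt m\log m)}+\poly(n,m)\). A second algorithm takes time
\(2^{O(d)}\poly(n,m)\), where \(d\) is the length of the longest chain of
projects with strictly nested, nonempty supporter sets. This parameter is at
most the size of the largest ballot. Both algorithms rest on a planar structure
present in every representation. Under the Exponential Time Hypothesis, the
first exponent is optimal up to its logarithmic factor and the second up to a
constant factor. The reduction behind these bounds also shows that the published
polynomial-time algorithms for the equivalent problem of recognizing interval
bigraphs cannot be correct unless \(\mathrm P=\mathrm{NP}\).
\end{abstract}

\section{Introduction}

A community that divides a budget among public projects may want those projects
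to connect its residents. \citet{dong} measure such connections by two bridging
objectives. PAIRS counts the voter pairs with a common approved winner, and CONS
counts the pairs joined by a chain of common approvals. Both are hard to
maximize in general. Both become tractable in the voter--candidate interval
(VCI) domain, where voters and projects occupy intervals of a line and approval
means intersection.

In a committee election, the intervals themselves are not needed. A candidate
whose supporters all approve some other candidate can be discarded. What remains
is a candidate-interval profile \citep[Proposition~4.3]{dong}, whose order can
be found in linear time \citep{booth}. \citet{neoh} point out that this step
fails in participatory budgeting (PB), because the dominated project may be the
cheaper one. Their dynamic programs therefore work with the intervals. To obtain
the intervals from the ballots, and to search for projects whose deletion makes
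a profile VCI, they use the algorithm of \citet{muller} for recognizing interval
bigraphs.

This recovery step is much harder than it appears, and the dominated projects
are the reason. A project may fit in several distant places. Making room for it
in one place can remove the room that a voter needs there. Choices of this kind
can encode any Boolean formula, so the polynomial running time reported by
\citeauthor{muller} is unattainable unless \(\mathrm P=\mathrm{NP}\). The obvious
alternative is to try all \(2^{O(m\log m)}\) orders of the endpoints of the \(m\)
projects. We ask how quickly the intervals can actually be recovered, and in
which elections polynomial time is enough.

\subsection{Our Contribution}

In Section~\ref{sec:algorithms}, we recover a representation, or show that none
exists, in time \(2^{O(\sqrt m\log m)}+\poly(n,m)\). The approval graph can be
dense and need not have small separators. We show that every representation
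nevertheless defines a planar graph on \(O(m)\) points of the line. After simple
reductions, the voters and projects on one side of a separator of size \(w\) in
this graph can be described by \(O(w\log m)\) bits. The descriptions can be
enumerated without knowing the representation.

In Section~\ref{sec:depth}, we use the same structure to obtain time
\(2^{O(d)}\poly(n,m)\), where \(d\) is the length of the longest chain of
projects with strictly nested, nonempty supporter sets. The case \(d=1\) is the
one used by \citet{dong}. Recovery thus stays polynomial up to
\(d=O(\log(n+m))\), and it is fixed-parameter tractable in the ballot length.

In Section~\ref{sec:lower}, we show that both algorithms are essentially optimal.
Under the Exponential Time Hypothesis, neither \(2^{o(\sqrt m)}\poly(n,m)\) nor
\(2^{o(d)}\poly(n,m)\) time suffices.

\section{Related Work}

\paragraph{Interval Domains in Approval Voting.}
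\citet{elkindlackner} study the candidate-interval and voter-interval domains,
both recognizable by a consecutive-ones test. The VCI domain
\citep{godziszewski} contains both. It is used for optimization under justified
representation \citep{elkindprice} and for bridging \citep{dong,neoh}. We study
the step that precedes this optimization.

\paragraph{Interval Bigraphs.}
The approval graphs of VCI profiles are the interval bigraphs of \citet{harary},
which are equivalent to the interval digraphs of \citet{sen}. Polynomial-time
recognition algorithms are stated by \citet{muller} and \citet{rafiey}, and a
generalization by \citet{mullerrafiey}. Our lower bound conflicts with these
claims, as Remark~\ref{rem:conflict} discusses, and none of our proofs uses
them. \citet{hellhuang} describe obstructions called exobicliques. Our variable
gadget is built on the same conflict as these obstructions.

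\paragraph{Subexponential Algorithms and Planar Formulas.}
Guessing separators of a planar graph that depends on an unknown solution is an
established method \citep{hwang,marx}. Our use of candidate bags and our rule
for removing repeated modules follow the approach of \citet{bliznets} to
interval completion. The new ingredients are the planar graph itself and the
short descriptions of its cuts. The lower bound passes through the monotone
planar formulas of \citet{deberg}. To control the ballot length, we build these
formulas directly, using the planar simulation of crossing wires due to
\citet{goldschlager}.

\section{Preliminaries}

We define the domain, give a discrete form of its representations, and state the
assumption used for the lower bounds. We write \([k]=\{1,\dots,k\}\).

\subsection{Ballots and Intervals}

A profile consists of a set \(N\) of \(n\) voters, a set \(P\) of \(m\) projects,
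and a ballot \(A_i\subseteq P\) for each \(i\in N\). The supporters of project
\(p\) form the set \(N_p\). Costs and the budget play no role in recovery. The
profile is \emph{VCI} if each voter and project can be given a closed interval,
possibly a point, so that \(p\in A_i\) exactly when the intervals of \(i\) and
\(p\) intersect. Such a family of intervals is a \emph{representation}.

The \emph{approval graph} \(G\) has vertex set \(V=N\cup P\) and an edge \(ip\)
whenever \(p\in A_i\). A set \(B\subseteq V\) is a \emph{biclique} if every voter
in \(B\) approves every project in \(B\). Either side may be empty. Two voters,
or two projects, are \emph{twins} if they have the same neighbors.

\subsection{Layouts}

A \emph{layout} of \(G\) is a sequence \(B_1,\dots,B_M\) of bicliques, called
\emph{bags}, such that every edge lies in some bag and every vertex lies in a
nonempty set of consecutive bags. We put \(B_0=B_{M+1}=\emptyset\), call the
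indices \(0,\dots,M+1\) \emph{sites}, and write
\[
  X_s=B_s\cap N,\qquad Y_s=B_s\cap P.
\]
The \emph{range} of a vertex is the set of sites whose bags contain it. The
vertex \emph{starts} at the first of these sites and \emph{ends} at the last.

A profile is VCI exactly when \(G\) has a layout. Given a layout, assign each
vertex the interval from its start to its end. Given a representation, list the
endpoints in order and take, for each one, the vertices whose intervals contain
it.

\subsection{Complexity Assumption}

We use the Exponential Time Hypothesis (ETH) through the following consequence
of the sparsification lemma \citep{ipz}. Satisfiability of 3-CNF formulas with
\(\nu\) literal occurrences cannot be decided in time \(2^{o(\nu)}\). Our
algorithms are deterministic and need no assumption.

\section{Computing Interval Representations}\label{sec:algorithms}

\begin{tcolorbox}[title={Recovering the intervals (\Rec)}]
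\textbf{Input.} An approval profile with \(n\) voters and \(m\) projects.
\tcblower
\textbf{Question.} Is the profile VCI? If so, output a representation.
\end{tcolorbox}

\paragraph{Why a single sweep is not enough.}
A natural dynamic program builds a layout from left to right. Polynomially many
candidates for the current bag turn out to suffice. The program must also know
which vertices it has already placed. If many nested intervals pass through the
current bag, each level of nesting can have a vertex that fits on either side.
There can then be exponentially many choices for the placed set. We therefore
fill several stretches of the line together, chosen so that the alternative
places for a vertex are rarely separated.

\begin{theorem}\label{thm:main}
\Rec{} can be solved in time \(2^{O(\sqrt m\log m)}+\poly(n,m)\).
\end{theorem}
\begin{proof}[Proof sketch]
Remove twins and repeated modules. If a layout exists, one exists with \(O(m)\)
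bags, all from an explicit family of polynomial size.

\paragraph{Locating projects from their supporters.}
Consider two sites \(u<v\). In general, the supporters of a project do not
readily tell us whether it lies between \(u\) and \(v\). We define
\emph{guarded} pairs \((u,v)\), for which the two bags and one additional voter
answer this question. There is one exceptional pattern of supporters. Every
guarded pair with a site between its ends splits into two guarded pairs, so the
guarded pairs contain a triangulation of the polygon on the sites.

\paragraph{The planar graph.}
Exchanging voters and projects gives a second triangulation. Draw the first above
the line and the second below it. Their union is planar and has treewidth
\(O(\sqrt m)\). Now delete the bags at a separator of size \(w\). The upper
triangulation locates the remaining components that contain a project, and the
lower one locates those that contain a voter. Only \(O(w)\) components escape
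both tests, and we record one bit for each. Each side of the separator thus has
a description of length \(O(w\log m)\).

\paragraph{Defining the dynamic program.}
A state consists of \(O(\sqrt m)\) pairs of bags and a vertex set with such a
description. It asks whether the set can be distributed among the stretches
delimited by the pairs. Three local rules combine states. They are sound on
every input, and a tree decomposition of the planar graph shows that they find a
layout whenever one exists. Appendix~\ref{app:algorithms} gives the full proof.
\end{proof}

The problem is symmetric in voters and projects, so \(m\) can be replaced by
\(\min\{n,m\}\) in the exponent.

\subsection{Short Chains of Dominated Projects}\label{sec:depth}

Dominated projects are what separate the PB setting from the committee setting.
The next parameter measures how deeply they are nested. It can be computed from
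the ballots in polynomial time.

\begin{definition}[Domination Depth]
The \emph{domination depth} \(d\) of a profile is the largest number of projects
\(p_1,\dots,p_d\) with
\(\emptyset\ne N_{p_1}\subsetneq N_{p_2}\subsetneq\dots\subsetneq N_{p_d}\).
\end{definition}

A supporter of \(p_1\) approves the whole chain, so \(d\le\max_i|A_i|\).

\begin{theorem}\label{thm:depth}
\Rec{} can be solved in time \(2^{O(d)}\poly(n,m)\).
\end{theorem}
\begin{proof}[Proof sketch]
Use only the upper triangulation, so that a state has at most two pairs of bags.
It remains to locate the voters. Intersect every ballot with the projects in a
given bag. The sets obtained from voters on the same side of the bag form a
chain, so incomparable sets come from opposite sides. The graph joining
incomparable sets has at most \(2d+1\) components. One bit per component locates
all voters whose sets are not isolated in this graph. Only \(O(d)\) further bits
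are needed. Appendix~\ref{app:depth} gives the details.
\end{proof}

\citet{neoh} define the deletion distance \(\delta_{\mathrm{VCI}}\) as the least
number of projects whose removal leaves a VCI profile. Removing projects
increases neither \(m\) nor \(d\). Trying all small sets gives the following.

\begin{corollary}\label{cor:deletion}
One can decide whether \(\delta_{\mathrm{VCI}}\le k\), and if so find a deletion
set of size at most \(k\) and a representation of the rest, in time
\((m+1)^k\,2^{O(\min\{d,\,\sqrt m\log m\})}\poly(n,m)\).
\end{corollary}

\section{Limits on Faster Recovery}\label{sec:lower}

The planar structure behind Theorem~\ref{thm:main} is also rich enough to
simulate a planar circuit.

\begin{theorem}\label{thm:lower}
Given a 3-CNF formula with \(\nu\) literal occurrences, one can construct in
polynomial time a profile with \(O(\nu^2)\) voters and projects and with ballots
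of size \(O(\nu)\) that is VCI exactly when the formula is satisfiable. Hence,
under ETH, \Rec{} cannot be solved in time \(2^{o(\sqrt m)}\poly(n,m)\) or in
time \(2^{o(d)}\poly(n,m)\).
\end{theorem}

\paragraph{Encoding a variable.}
Suppose that voters \(a,a'\) both approve projects \(b,b'\). If there is a gap
between the intervals of \(a\) and \(a'\), then \(b\) and \(b'\) both cover it.
So we can leave a gap between the voters or between the projects, but not both.
This choice is a truth value.

\paragraph{Encoding a clause.}
A clause with only positive literals becomes a project that must sit in a gap
between voters at one of its variables. A clause with only negative literals
becomes a voter that must sit in a gap between projects. If clauses of the same
sign do not cross, all the places offered to a clause produce the same
approvals. Appendix~\ref{app:lower} gives the construction.

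\begin{remark}\label{rem:conflict}
Theorem~\ref{thm:lower} implies that recognizing interval bigraphs is NP-hard.
The algorithms of \citet{muller} and \citet{rafiey} therefore cannot be correct
unless \(\mathrm P=\mathrm{NP}\). We have not located the faulty step in either
paper. In view of the conflict, our reduction starts from 3-SAT and uses no
result about interval bigraphs. The dynamic programs of \citet{neoh} are
unaffected once a representation is available, and
Corollary~\ref{cor:deletion} supplies one. Our lower bound concerns recovery. It
does not imply that maximizing PAIRS or CONS is hard on VCI profiles.
\end{remark}

\section{Conclusion}

The intervals behind a VCI profile can be recovered in subexponential time, and
in polynomial time when domination chains or ballots have logarithmic length.
Under ETH, the exponent in the domination depth is optimal up to a constant, and
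the exponent in the number of projects is optimal up to a logarithm. We leave
open whether that logarithm can be removed. It is also open whether a deletion
set can be found in FPT time when both \(k\) and \(d\) are parameters.

\clearpage
\appendix

\section{Omitted Proofs for Computing Interval Representations}
\label{app:algorithms}

The first three subsections develop the tools shared by both algorithms.

\subsection{Reduced Graphs and Normal Layouts}

Fix a layout of \(G\) and a set \(C\subseteq V\). The ranges of the vertices in a
component of \(G-C\) together form an interval of sites. Call a component
\emph{nontrivial} if it has an edge. For each nontrivial component \(K\), choose
a site \(t_K\) whose bag contains an edge of \(K\). Every vertex of that bag is
adjacent to an end of this edge, so it belongs to \(K\) or is a neighbor of \(K\)
in \(C\). Every other component therefore lies strictly on one side of \(t_K\).
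We order the nontrivial components by their sites \(t_K\).

\begin{lemma}\label{lem:order}
The following statements hold for the nontrivial components of \(G-C\).
\begin{enumerate}
\item If \(c\in C\) has a neighbor in a component before \(K\) and in a component
after \(K\), then \(c\in B_{t_K}\), and so \(c\) has a neighbor in \(K\).
\item Take any collection of these components that all have the same
neighborhood \(C'\subseteq C\). Apart from its first two and last two members,
each of them meets only bags that contain \(C'\).
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), the range of \(c\) has sites on both sides of \(t_K\). For (2), let the
collection be \(K_1,\dots,K_g\) in order, with \(g\ge5\). By (1), the set \(C'\)
lies in the bags at \(t_{K_2}\) and \(t_{K_{g-1}}\), and hence in all bags
between them. The components \(K_3,\dots,K_{g-2}\) lie between these two sites.
\end{proof}

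A \emph{module over \(C\)} is a nontrivial component of \(G-C\) whose voters
approve all projects in \(C\) and whose projects are approved by all voters in
\(C\). We call \(G\) \emph{reduced} if it has no twins and no set \(C\) has six
modules over it.

\begin{lemma}\label{lem:reduce}
In polynomial time, one can find vertex-disjoint reduced induced subgraphs of
\(G\) such that \(G\) has a layout exactly when all of them do. Their layouts
yield a layout of \(G\) in polynomial time. None of them has larger domination
depth than \(G\).
\end{lemma}
\begin{proof}
Layouts restrict to induced subgraphs. A twin can be deleted and later inserted
into the bags of its partner.

If there are six modules over \(C\), choose one, \(K\), and continue separately
with \(G-K\) and \(G[K]\). Suppose that both have layouts. By
Lemma~\ref{lem:order}(2), some remaining module \(K'\) meets only bags containing
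\(C\) in the layout of \(G-K\). Let \(t\) be the last site whose bag contains an
edge of \(K'\), so that \(C\subseteq B_t\subseteq C\cup K'\). Remove the vertices
of \(K'\) from all later bags. Each of them lies on an edge of \(K'\), so it
keeps a bag, and that bag contains \(C\). Thus we still have a layout, and now
\(B_t\cap B_{t+1}\subseteq C\). Insert the layout of \(G[K]\) directly after
\(B_t\), with \(C\) added to each of its bags. This is a layout of \(G\).

To find \(C\), note that if \(ip\) and \(i'p'\) are edges of two modules over
\(C\), then \(C=(A_i\cap A_{i'})\cup(N_p\cap N_{p'})\). It suffices to try all
pairs of edges. Each step deletes a vertex or splits a graph, so there are
\(O(|V|)\) steps.

For the depth, we check that an inclusion \(N_p\subseteq N_{p'}\) valid after a
step was valid before it. This is clear for twins. The projects of \(G[K]\) all
lose the same voters. In \(G-K\), a project \(p\notin C\) loses no voter. If
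\(p\in C\), the inclusion gives \(p'\) supporters in two modules, so \(p'\in C\)
and both projects lose the same voters.
\end{proof}

From now on, \(G\) is reduced.

\begin{lemma}\label{lem:normal}
One can compute in polynomial time a family \(\mathcal B\) of at most
\((|V|+1)^{10}\) bicliques, including \(\emptyset\), with the following property.
If \(G\) has a layout, then it has one with \(M\le2m+1\) bags, all in
\(\mathcal B\).
\end{lemma}
\begin{proof}
Merge consecutive bags that contain the same projects. Each change in the project
set uses the start or the end of a project, so \(M\le2m+1\) bags remain. Then
remove vertices from bags for as long as the sequence remains a layout.

We claim that each set \(X_s\cap X_{s+1}\) is empty or equals
\(N_p\cap N_{p'}\) for two projects \(p,p'\). Let \(x\in X_s\cap X_{s+1}\). Since
\(x\) cannot be removed from its first bag, some edge at \(x\) lies only in that
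bag. Thus some project ends where \(x\) starts. Likewise, some project starts
where \(x\) ends. Let \(p\) have the latest end among projects ending at or
before \(s\). Let \(p'\) have the earliest start among projects starting at or
after \(s+1\). The range of \(x\) contains the end of \(p\) and the start of
\(p'\), so \(x\) approves both. Conversely, the range of a voter approving both
contains \(s\) and \(s+1\). This proves the claim.

The set \(X_s\) consists of \(X_{s-1}\cap X_s\), \(X_s\cap X_{s+1}\), and the
voters with range \(\{s\}\). Voters of the last kind have ballot \(Y_s\), so
there is at most one. Hence \(X_s\) is specified by five entries, each a vertex
or a blank. The same argument applies to \(Y_s\). Let \(\mathcal B\) contain all
bicliques that can be specified in this way.
\end{proof}

We call a layout as in Lemma~\ref{lem:normal} \emph{normal}.

For a component \(K\) of \(G-C\), let \(\partial_NK\) and \(\partial_PK\) be the
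sets of voters and projects in \(C\) with a neighbor in \(K\). Let
\(\mathcal S_N\) be a family of voter sets and \(\mathcal S_P\) a family of
project sets. Call \(K\) \emph{exceptional} for these families if both of the
following hold:
\begin{itemize}
\item \(K\) contains no project, or \(\partial_NK\in\mathcal S_N\);
\item \(K\) contains no voter, or \(\partial_PK\in\mathcal S_P\).
\end{itemize}

\begin{lemma}\label{lem:few}
If \(G\) is reduced and has a layout, then \(G-C\) has at most
\(19(|\mathcal S_N|+|\mathcal S_P|)\) exceptional components.
\end{lemma}
\begin{proof}
Put \(\sigma=|\mathcal S_N|+|\mathcal S_P|\). As there are no twins, at most
\(\sigma\) exceptional components are single vertices.

List the nontrivial exceptional components in order, and consider the sequence
of their sets \(\partial_NK\). If it has a subsequence \(S,S',S,S'\), then
Lemma~\ref{lem:order}(1) gives \(S\subseteq S'\) and \(S'\subseteq S\). So no two
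distinct sets alternate in this way. A sequence over \(a\) symbols with no such
alternation has at most \(2a-1\) maximal constant runs \citep{ds}. The same holds
for the sets \(\partial_PK\). The pair \((\partial_NK,\partial_PK)\) changes only
when one of its entries does, so it takes at most \(2\sigma\) values.

Among components with the same neighborhood \(C'\), all but at most four are
modules over \(C'\), by Lemma~\ref{lem:order}(2). Since \(G\) is reduced, each
value occurs at most nine times. The total is at most \(\sigma+18\sigma\).
\end{proof}

\subsection{The Dynamic Program}

\paragraph{States.}
A \emph{task} is a pair \((\mathcal L,U)\). Here \(\mathcal L\) is a multiset of
ordered pairs of bicliques, and \(U\subseteq V\) is disjoint from all these
bicliques. A \emph{solution} divides \(U\) into possibly empty parts
\(U_\lambda\), one for each \(\lambda=(B,B')\) in \(\mathcal L\), and provides
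for each \(\lambda\) a layout of \(G[B\cup U_\lambda\cup B']\) with first bag
\(B\) and last bag \(B'\). We also require that all neighbors in \(G\) of
vertices in \(U_\lambda\) lie in \(B\cup U_\lambda\cup B'\). A solution of the
\emph{goal} task \((\{(\emptyset,\emptyset)\},V)\) is a layout of \(G\).

\paragraph{Transitions.}
We derive tasks by three rules. A rule applies only if its conclusion is a task.
\begin{description}
\item[Start.] Derive \((\emptyset,\emptyset)\). Derive \((\{(B,B')\},\emptyset)\)
if no edge joins \(B\setminus B'\) to \(B'\setminus B\).
\item[Union.] From \((\mathcal L_1,U_1)\) and \((\mathcal L_2,U_2)\) with
\(U_1\cap U_2=\emptyset\), derive
\((\mathcal L_1\uplus\mathcal L_2,\,U_1\cup U_2)\).
\item[Glue.] From \((\mathcal L\uplus\{(B,D),(D,B')\},U)\), derive
\((\mathcal L\uplus\{(B,B')\},\,U\cup D^\circ)\), where
\(D^\circ=D\setminus(B\cup B')\). This requires that \(B\cap B'\subseteq D\),
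that no edge joins \(B\setminus D\) to \(B'\setminus D\), and that all neighbors
of vertices in \(D^\circ\) lie in \(U\cup B\cup D\cup B'\).
\end{description}

\begin{lemma}\label{lem:sound}
Every derivable task has a solution.
\end{lemma}
\begin{proof}
For Start, use the layout \(B,B'\). For Union, combine the two solutions.

For Glue, let \(U_1,U_2\) be the parts assigned to \((B,D)\) and \((D,B')\). Put
\(V_1=B\cup U_1\cup D\) and \(V_2=D\cup U_2\cup B'\). The first condition gives
\(V_1\cap V_2=D\). The neighbors of \(U_j\) lie in \(V_j\), so by the second
condition no edge joins \(V_1\setminus D\) to \(V_2\setminus D\). Concatenating
the two layouts gives a layout of \(G[V_1\cup V_2]\) from \(B\) to \(B'\).

Assign the part \(U_1\cup D^\circ\cup U_2\) to \((B,B')\). It remains to show
that a vertex \(c\in D^\circ\) has no neighbor outside \(V_1\cup V_2\). By the
third condition, such a neighbor would lie in \(U_\lambda\) for some
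\(\lambda\) in \(\mathcal L\). Then \(c\) would belong to \(U_\lambda\) or to a
biclique of \(\lambda\). The former is impossible because the premise is a task,
and the latter because the conclusion is a task.
\end{proof}

\paragraph{Runtime.}
Given an integer \(q\) and a family \(\mathcal U\) of vertex sets, the
\emph{table} consists of the tasks with at most \(q\) pairs from
\(\mathcal B\times\mathcal B\) and with \(U\in\mathcal U\). We apply the rules
within the table until nothing new is derived, storing one solution per derived
task. Deleting consecutive repetitions keeps each stored layout to \(O(|V|)\)
bags. The time is polynomial in \(|V|\), \(|\mathcal U|\), and
\((|\mathcal B|+1)^q\). By Lemma~\ref{lem:sound}, the goal is derived only if
\(G\) has a layout, whatever \(q\) and \(\mathcal U\) are.

\paragraph{Tasks from a layout.}
To show that the goal is derived when a layout exists, fix a normal layout for
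the rest of this appendix. It is used only in the analysis. For
\(\Omega\subseteq[M]\), let \(U(\Omega)\) be the set of vertices whose ranges lie
in \(\Omega\). Let \(\tau(\Omega)\) be the task with vertex set \(U(\Omega)\) and
one pair \((B_{a-1},B_{b+1})\) for each maximal run \(\{a,\dots,b\}\) of
\(\Omega\).

\begin{lemma}\label{lem:steps}
The tasks \(\tau(\Omega)\) can be combined as follows.
\begin{enumerate}
\item If \(\Omega_1,\Omega_2\) are disjoint and no site of one is consecutive to
a site of the other, then \(\tau(\Omega_1\cup\Omega_2)\) follows from
\(\tau(\Omega_1)\) and \(\tau(\Omega_2)\) by Union.
\item If \(s\in\Omega\), then \(\tau(\Omega)\) follows from
\(\tau(\Omega\setminus\{s\})\) by adding at most two pairs with Start and Union
and then applying Glue.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) holds because ranges are intervals. For (2), add
\((B_{s-1},B_s)\) if \(s-1\notin\Omega\), and add \((B_s,B_{s+1})\) if
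\(s+1\notin\Omega\). Consecutive bags satisfy the condition of Start. Let
\(\{a,\dots,b\}\) be the run of \(\Omega\) containing \(s\). Apply Glue with
\(B=B_{a-1}\), \(D=B_s\), and \(B'=B_{b+1}\). Then
\(D^\circ=U(\Omega)\setminus U(\Omega\setminus\{s\})\) and
\(B\cap B'\subseteq D\). The sets \(B\setminus D\) and \(B'\setminus D\) lie on
opposite sides of \(s\), so no edge joins them. A neighbor of a vertex in
\(D^\circ\) has a site in the run, so it belongs to \(U(\Omega)\cup B\cup B'\).
\end{proof}

\subsection{Guarded Chords}

A \emph{chord} is a pair \((u,v)\) of sites with \(u<v\). A site \(s\) is
\emph{inside} it if \(u<s<v\). The chord is \emph{proper} if \(v\ge u+2\).

\begin{definition}[Guarded Chord]
A chord \((u,v)\) is \emph{guarded} if \(v=u+1\) or both of the following hold.
\begin{description}
\item[(L)] Every voter in \(X_u\setminus X_v\) starts at \(u\), or some voter
with the earliest start in \(X_u\setminus X_v\) ends at \(u\). If the first
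alternative fails, we fix such a voter and call it the \emph{guard}.
\item[(R)] \(X_v=\emptyset\), or some voter in \(X_u\cap X_v\) ends at \(v\).
\end{description}
\end{definition}

\begin{lemma}\label{lem:split}
Every proper guarded chord \((u,v)\) has a site \(e\) inside it such that
\((u,e)\) and \((e,v)\) are guarded.
\end{lemma}
\begin{proof}
For any \(e\) inside \((u,v)\), condition (L) passes to \((u,e)\). Indeed,
\(X_u\setminus X_e\subseteq X_u\setminus X_v\), and a guard belongs to the
smaller set. Condition (R) passes to \((e,v)\), since
\(X_u\cap X_v\subseteq X_e\).

Suppose that some voter in \(X_u\) ends inside \((u,v)\). Among these voters,
choose \(x\) with the earliest start, and let \(e\) be its end. Then \(x\) gives
(R) for \((u,e)\). A voter in \(X_e\setminus X_v\) that started before \(x\)
would belong to \(X_u\) and end inside \((u,v)\), contrary to the choice of
\(x\). So \(x\) also gives (L) for \((e,v)\).

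Otherwise, take \(e=u+1\). The chord \((u,e)\) is guarded by definition. No voter
in \(X_e\setminus X_v\) belongs to \(X_u\), so all of them start at \(e\). This
is (L) for \((e,v)\).
\end{proof}

For a set \(Z\) of sites, write \(B_Z=\bigcup_{z\in Z}B_z\). A component of
\(G-B_Z\) avoids every site of \(Z\). It therefore lies wholly inside or wholly
outside each chord with both ends in \(Z\).

\begin{lemma}\label{lem:locate}
Let \((u,v)\) be a proper guarded chord with \(u,v\in Z\). Let \(K\) be a
component of \(G-B_Z\) that contains a project and has
\(\partial_NK\ne X_u\cap X_v\). One can decide in polynomial time whether \(K\)
lies inside \((u,v)\), given only \(\partial_NK\), the ordered list of bags at
\(Z\), the positions of \(u\) and \(v\) in this list, and the guard if there is
one.
\end{lemma}
\begin{proof}
Put \(F=\partial_NK\). Let \(Q\) be the smallest interval of sites containing the
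ranges of the projects in \(K\). It avoids \(Z\). If the range of a voter in
\(B_Z\) meets \(Q\), it contains an end of \(Q\), because it also contains a site
of \(Z\). Thus \(F\) is exactly the set of voters in \(B_Z\) whose ranges meet
\(Q\). Use the first of the following cases that applies.
\begin{enumerate}
\item Some voter in \(X_u\cap X_v\) is not in \(F\). Then \(Q\) is outside.
\item Some \(x\in F\) is in neither \(X_u\) nor \(X_v\). Find \(z\in Z\) with
\(x\in X_z\). The range of \(x\) avoids \(u\) and \(v\), so \(Q\) is inside
exactly when \(z\) is.
\item \(F\) meets \(X_v\setminus X_u\). Then \(Q\) is to the right of \(u\). By
(R), some voter in \(X_u\cap X_v\) ends at \(v\). This voter is in \(F\), as the
first case does not apply. So \(Q\) is inside.
\item \(F\) meets \(X_u\setminus X_v\). Then \(Q\) is to the left of \(v\). If
there is no guard, all voters in \(X_u\setminus X_v\) start at \(u\), so \(Q\) is
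inside. Otherwise, the guard ends at \(u\), and its range contains every site to
the left of \(u\) that is covered by a voter in \(X_u\setminus X_v\). So \(Q\) is
inside exactly when the guard is not in \(F\).
\end{enumerate}
Some case applies because \(F\ne X_u\cap X_v\).
\end{proof}

The chord \((0,M+1)\) is guarded, since both its bags are empty. Split it
recursively by Lemma~\ref{lem:split}, and let \(T_N\) be the set of all chords
that arise. These chords do not cross, and they include every \((s,s+1)\). Each
site of \([M]\) is the splitting site of exactly one chord. Exchanging voters and
projects in the definition and in both lemmas gives a second family \(T_P\).

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:reduce}, it suffices to treat a reduced graph. In a normal
layout, distinct voters have distinct ranges. We may thus reject unless
\(n\le(2m+1)(m+1)\), and so assume \(|V|=O(m^2)\).

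Let \(H\) be the graph on the sites with edge set \(T_N\cup T_P\). It is planar,
as we can draw \(T_N\) above the line and \(T_P\) below it. For
\(\Omega\subseteq[M]\), let \(Z(\Omega)\) consist of \(0\), \(M+1\), and all
sites outside \(\Omega\) that have a neighbor in \(\Omega\) in \(H\).

\begin{lemma}\label{lem:code}
There is a polynomial-time decoder, taking \(G\) and a bit string as input, with
the following property. For every \(\Omega\subseteq[M]\), it outputs
\(U(\Omega)\) on some string of length \(O(|Z(\Omega)|\log(|V|+1))\).
\end{lemma}
\begin{proof}
Put \(Z=Z(\Omega)\). The set \(\Omega\) is a union of components of \(H-Z\).
Consecutive sites are adjacent in \(H\), so \(U(\Omega)\) is a union of
components of \(G-B_Z\). The decoder must identify these components.

Call a proper chord of \(T_N\) a \emph{boundary chord} if both its ends lie in
\(Z\). There are at most \(2|Z|\) boundary chords, since they do not cross. For a
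site \(s\notin Z\), let \(\gamma(s)\) be the smallest boundary chord with \(s\)
inside it. It exists because \((0,M+1)\) is a boundary chord.

We claim that \(s\) is connected in \(H-Z\) to the splitting site of
\(\gamma(s)\). We use induction on the depth of the recursion that built
\(T_N\). Let \((a,b)\) be the chord split at \(s\). It is the smallest chord of
\(T_N\) with \(s\) inside it. If \(a,b\in Z\), then \(\gamma(s)=(a,b)\) and we
are done. Otherwise, say \(a\notin Z\). A boundary chord with \(s\) inside it
spans \((a,b)\) and does not end at \(a\), so it has \(a\) inside it. A boundary
chord with \(a\) inside it does not cross \((a,b)\), so it has \(s\) inside it.
Hence \(\gamma(a)=\gamma(s)\). The site \(a\) is adjacent to \(s\) and was used
at a smaller depth, which proves the claim. It follows that \(\gamma(s)\)
determines whether \(s\in\Omega\). The same holds for the boundary chords of
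\(T_P\).

The string first lists the bags at \(Z\) in order, as indices into
\(\mathcal B\). It then lists the boundary chords of \(T_N\) and \(T_P\). For each
chord it records the positions of its ends, its guard if any, and one bit. The
bit tells whether the sites \(s\) for which this chord is \(\gamma(s)\) belong
to \(\Omega\).

Let \(\mathcal S_N\) consist of the sets \(X_u\cap X_v\) for the boundary chords
of \(T_N\). Let \(\mathcal S_P\) consist of the sets \(Y_u\cap Y_v\) for those of
\(T_P\). Suppose that a component \(K\) of \(G-B_Z\) contains a project and has
\(\partial_NK\notin\mathcal S_N\). By Lemma~\ref{lem:locate}, the decoder can
find the smallest boundary chord of \(T_N\) with \(K\) inside it and read its
bit. If \(K\) contains a voter and \(\partial_PK\notin\mathcal S_P\), it uses
\(T_P\) in the same way. The remaining components are exceptional, and by
Lemma~\ref{lem:few} there are at most \(76|Z|\) of them. The string ends with one
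bit for each, in the order of their smallest vertices under a fixed numbering of
\(V\).
\end{proof}

\paragraph{The algorithm.}
Planar graphs with \(M\) vertices have treewidth \(O(\sqrt M)\), by the separator
theorem of \citet{lt}. Let \(w=O(\sqrt m)\) be such a bound for all planar graphs
with at most \(2m+1\) vertices. Run the decoder on all strings up to the length
that Lemma~\ref{lem:code} requires for \(|Z(\Omega)|\le w+3\). Let \(\mathcal U\)
be the family of its outputs. Run the dynamic program with this family and
\(q=w+4\). The time is \(2^{O(\sqrt m\log m)}\).

\paragraph{Correctness.}
It remains to derive the goal within the table. Root a tree decomposition of
width at most \(w\) of the graph \(H'=H-\{0,M+1\}\). Order the sites of \([M]\)
by decreasing depth of the highest node containing them. For a site \(s\), let
\(\Omega_s\) be the component containing \(s\) in the subgraph of \(H'\) induced
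by \(s\) and its predecessors.

The nodes containing sites of \(\Omega_s\) form a subtree, whose top is the
highest node containing \(s\). A neighbor of \(\Omega_s\) in \(H'\) comes after
\(s\) in the order. Its own subtree meets this subtree and reaches at least as
high, so it includes the top node. Hence \(|Z(\Omega_s)|\le w+2\).

We derive \(\tau(\Omega_s)\) by induction along the order. The components of
\(H'[\Omega_s\setminus\{s\}]\) have the form \(\Omega_{s'}\) for earlier sites
\(s'\). Combine their tasks one at a time by Lemma~\ref{lem:steps}(1), and then
add \(s\) by Lemma~\ref{lem:steps}(2). Every union \(\Omega\) of these components
has \(Z(\Omega)\subseteq Z(\Omega_s)\cup\{s\}\). It therefore has at most \(w+2\)
runs and satisfies \(U(\Omega)\in\mathcal U\). All tasks used thus lie in the
table. For the last site \(s\) we have \(\Omega_s=[M]\), and \(\tau([M])\) is the
goal. \qed

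\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

By Lemma~\ref{lem:reduce}, we may again assume that \(G\) is reduced. For a site
\(z\), the \emph{trace} of voter \(i\) is \(A_i\cap Y_z\). Let \(\Gamma_z\) be the
graph on the distinct traces in which two traces are adjacent if neither
contains the other. It can be computed from \(G\) and \(B_z\).

\begin{lemma}\label{lem:traces}
The graph \(\Gamma_z\) has at most \(2d+1\) components. If a trace is not
isolated in \(\Gamma_z\), then all voters with that trace lie strictly on the
same side of \(z\). Adjacent traces belong to opposite sides.
\end{lemma}
\begin{proof}
A voter in \(X_z\) has trace \(Y_z\), which is isolated. The trace of a voter to
the left of \(z\) consists of the projects in \(Y_z\) that start no later than
the voter ends. These traces form a chain, and so do the traces of voters to the
right. Any two voters with adjacent traces therefore lie on opposite sides. This
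proves the last two assertions.

A set comparable with two incomparable sets contains both or is contained in
both. Applying this along paths shows that the components of \(\Gamma_z\) are
linearly ordered, with every trace in an earlier component strictly contained in
every trace in a later one. Choose one trace from each component, giving
\(F_1\subsetneq\dots\subsetneq F_h\), and choose
\(p_j\in F_{j+1}\setminus F_j\) for \(j<h\).

Let \(3\le j<h\). The trace of a supporter of \(p_j\) is not contained in
\(F_j\), so it lies in component \(j\) or later. It thus contains \(F_{j-1}\),
and in particular \(p_{j-2}\). Hence \(N_{p_j}\subseteq N_{p_{j-2}}\), and the
inclusion is strict because there are no twins. The projects
\(p_1,p_3,p_5,\dots\) have nonempty, strictly nested supporter sets. So
\((h-1)/2\le d\).
\end{proof}

\paragraph{Describing the inside of a chord.}
Let \((u,v)\) be a proper chord of \(T_N\), let \(\Omega_{uv}\) be the set of
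sites inside it, and put \(Z=\{u,v\}\). We describe \(U(\Omega_{uv})\) by
\(O(d+\log(|V|+1))\) bits. Record \(B_u\), \(B_v\), and the guard if any. For each
component of \(\Gamma_u\) or \(\Gamma_v\) that has an edge, record which of its
two proper \(2\)-colorings gives the sides in Lemma~\ref{lem:traces}. Put
\(\mathcal S_N=\{X_u\cap X_v\}\), and let \(\mathcal S_P\) consist of the at most
\(4d+2\) isolated vertices of \(\Gamma_u\) and \(\Gamma_v\).

Let \(K\) be a component of \(G-B_Z\). If \(K\) contains a project and
\(\partial_NK\notin\mathcal S_N\), then Lemma~\ref{lem:locate} decides whether it
lies inside \((u,v)\). Suppose instead that \(K\) contains a voter and
\(\partial_PK\notin\mathcal S_P\). If \(\partial_PK\) meets
\(Y_u\setminus Y_v\), then \(K\) is to the left of \(v\). Otherwise,
\(\partial_PK\) is the union of the traces at \(v\) of the voters in \(K\). These
traces form a chain, so \(\partial_PK\) is one of them. It is not isolated in
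\(\Gamma_v\), and the recorded coloring gives the side of \(v\) on which \(K\)
lies. Symmetrically, we find its side of \(u\).

All other components are exceptional. By Lemma~\ref{lem:few} there are at most
\(19(4d+3)\) of them, and we record one bit for each.

\paragraph{The algorithm.}
Decode all strings up to this length. Let \(\mathcal U\) consist of the empty
set, the decoded sets, and all unions of two decoded sets. Then
\(|\mathcal U|\le2^{O(d)}|V|^{O(1)}\). Run the dynamic program with \(q=2\). The
time is \(2^{O(d)}\poly(n,m)\).

\paragraph{Correctness.}
We derive \(\tau(\Omega_{uv})\) for each chord of \(T_N\) by induction on
\(v-u\). If \(v=u+1\), this is the empty task. Otherwise, let \(e\) be the
splitting site. Combine \(\tau(\Omega_{ue})\) and \(\tau(\Omega_{ev})\), and then
add \(e\), using Lemma~\ref{lem:steps}. The only pairs present before Glue are
\((B_u,B_e)\) and \((B_e,B_v)\), so all tasks used lie in the table. The chord
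\((0,M+1)\) gives the goal. \qed

\section{Omitted Proofs for Limits on Faster Recovery}\label{app:lower}

\subsection{Formulas on Two Pages}

Consider a CNF formula with variables \(1,\dots,t\), in which no clause repeats a
variable. Give variable \(i\) the \emph{zone} \(J_i=[4i-1,4i+1]\). A
\emph{drawing} assigns every literal occurrence its own point, called a
\emph{leg}, in the interior of its variable's zone. It also assigns each clause
to the upper or the lower page. Two clauses \(C,D\) on the same page may not have
four legs in the order \(C,D,C,D\). The drawing is \emph{monotone} if upper
clauses have only positive literals and lower clauses only negative literals.

\begin{lemma}\label{lem:formula}
A 3-CNF formula with \(\nu\) literal occurrences can be transformed in polynomial
time into an equisatisfiable formula with a monotone drawing. The new formula has
\(t=O(\nu^2)\) variables, each occurring \(O(1)\) times, and the indices of the
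variables in any clause differ by \(O(\nu)\).
\end{lemma}
\begin{proof}
We first evaluate the formula by a circuit whose wires are arranged in rows. The
first row holds the variables. To form the next row, divide the current row into
consecutive \emph{blocks}. A block is either one wire, which is copied once or
twice, or two wires, which are replaced by their NAND, written \(\uparrow\).

A constant number of rows suffices for NOT, and for AND and OR of adjacent wires.
The same holds for exclusive or. With \(g=x\uparrow y\), use
\[
 (x,y)\to(x,x,y,y)\to(x,g,y)\to(x,g,g,y)\to(x\uparrow g,\ g\uparrow y)
 \to x\oplus y.
\]
Performing the first four steps with \(\oplus\) in place of \(\uparrow\) turns
\((x,y)\) into \((y,x)\). Now copy the variables until each literal occurrence has
its own wire. Arrange these wires by clause in at most \(\nu\) rounds of disjoint
adjacent swaps, using odd--even transposition sort
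\citep[Section~5.3.4]{knuth}. Then evaluate the formula. The circuit has
\(O(\nu)\) rows, each with \(O(\nu)\) wires.

Introduce a variable for every wire in every row. Express a copy \(z=x\) by
\((x\vee\neg z)\) and \((\neg x\vee z)\). Express \(z=x\uparrow y\) by
\((x\vee z)\), \((\neg x\vee\neg y\vee\neg z)\), and \((y\vee z)\). List the rows
along the line one after another, reversing every second row. Put the clauses
between rows \(j\) and \(j+1\) on the upper page if \(j\) is odd and on the lower
page otherwise. Add a unit clause asserting the output, on either page.

Different pairs of rows on the same page occupy disjoint parts of the line.
Between two given rows, the reversal nests the blocks inside one another. In a
copying block, all clauses have two legs, one of them at the input, and we order
the legs so that the clauses nest. In a NAND block whose variables appear in the
order \(x,y,z\), nest the three clauses in the order listed above, with the third
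between the last two legs of the second. This is a drawing. Each variable occurs
\(O(1)\) times, and each clause spans \(O(\nu)\) variables.

To make the drawing monotone, replace a variable \(x\) with \(\ell\) legs by
consecutive variables \(x_1,\dots,x_{2\ell}\), where \(x_1\) stands for \(x\).
Force \(x_{j+1}=\neg x_j\) by the upper clause \((x_j\vee x_{j+1})\) and the lower
clause \((\neg x_j\vee\neg x_{j+1})\). Move the \(j\)th leg of \(x\) to
\(x_{2j-1}\) or \(x_{2j}\), whichever expresses its literal with the sign
required by its page. The old legs keep their order. Put the legs of each new
clause near the facing ends of its two zones, with no leg of the same page
between them. This creates no crossing, and all sizes grow by a constant factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Lemma~\ref{lem:formula}. Choose \(\varepsilon>0\) smaller than the distance
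from any leg to another leg or to the boundary of its zone.

\paragraph{Construction.}
We first create \emph{frame} voters and projects, each with a \emph{base
interval}.
\begin{itemize}
\item For \(s=0,\dots,t\), there is a \emph{marker} voter \(g_s\) and a marker
project \(h_s\), both with base interval \(\{4s+2\}\).
\item For \(s=0,\dots,t\), there is a \emph{link} voter \(a_s\) and a link
project \(b_s\), both with base interval \([4s+1,4s+3]\).
\item Each clause has a \emph{hull}, whose base interval runs from its first leg
to its last. For any two consecutive legs \(\lambda<\lambda'\) of the clause, it
also has a \emph{blocker} with base interval
\([\lambda+\varepsilon,\lambda'-\varepsilon]\). These objects are voters for a
positive clause and projects for a negative clause.
\end{itemize}
The \emph{padded interval} of a frame object is the union of its base interval
and all zones that the base interval meets. A frame voter approves a frame
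project exactly when their padded intervals intersect. In particular,
\(a_{i-1}\) and \(a_i\) both approve \(b_{i-1}\) and \(b_i\) for each
\(i\in[t]\).

Let \(C\) be a positive clause. For any other positive clause \(D\), the legs of
\(C\) all lie between the same two consecutive legs of \(D\), or all lie outside
the hull of \(D\). Otherwise the two clauses would cross. The hull of \(C\)
contains all legs of \(C\), and its blockers contain none. Markers and links
contain no legs. Hence the base interval of each frame voter contains all legs of
\(C\) or none. Add a \emph{probe} project \(p_C\), approved exactly by the frame
voters of the first kind.

Symmetrically, for each negative clause \(C\), add a probe voter \(q_C\). It
approves exactly the frame projects whose base intervals contain the legs of
\(C\).

There are \(O(t)=O(\nu^2)\) voters and projects. Associate a frame object with the
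left end of its base interval and a probe with the first leg of its clause. Each
unit interval receives \(O(1)\) objects, and all padded intervals have length
\(O(\nu)\). Every ballot therefore has size \(O(\nu)\).

\paragraph{Forward direction.}
Fix a satisfying assignment. Give each frame voter its base interval, extended by
those zones of \emph{false} variables that it meets. Give each frame project its
base interval, extended by those zones of \emph{true} variables that it meets.
These intervals are contained in the padded ones, so they create no unwanted
approval within the frame.

Suppose that the padded intervals of a frame voter and a frame project share a
point. If the point is in no zone, it belongs to both base intervals. If it is in
\(J_i\), then both base intervals meet \(J_i\), and one of them has been extended
to cover \(J_i\). In both cases the assigned intervals intersect.

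Represent \(p_C\) by a leg of \(C\) at a true variable. Frame voters have not
been extended in this zone, so exactly the required ones meet \(p_C\). Represent
\(q_C\) by a leg of \(C\) at a false variable, where the symmetric statement
holds. Probe projects and probe voters lie in different zones and do not meet.
The profile is therefore VCI.

\paragraph{Reverse direction.}
Fix any representation, and identify each object with its interval. Choose a
point \(z_s\in g_s\cap h_s\) for each \(s\). A marker or link with index
\(s'\ne s\) is not adjacent to the marker of the opposite kind with index \(s\),
so it avoids \(z_s\). In particular, the points \(z_s\) are distinct.

The objects \(h_{s-1},a_{s-1},b_s,g_s\) form a path in the approval graph. Their
union is an interval containing \(z_{s-1}\), \(z_s\), and no other chosen point.
Thus \(z_{s-1}\) and \(z_s\) are consecutive among the chosen points for every
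\(s\in[t]\). After a reflection, we may assume that \(z_0<z_1<\dots<z_t\). Put
\(z_{-1}=-\infty\) and \(z_{t+1}=\infty\). Each of \(a_s\cup h_s\) and
\(b_s\cup g_s\) is an interval containing \(z_s\) and no other chosen point, so
\begin{equation}\label{eq:links}
  a_s,\ b_s\subseteq(z_{s-1},z_{s+1}).
\end{equation}

Declare variable \(i\) true exactly when \(a_{i-1}\) lies entirely to the left of
\(a_i\). In that case, both \(b_{i-1}\) and \(b_i\) cover the gap between them. By
\eqref{eq:links}, this gap lies in \((z_{i-1},z_i)\).

Let \(C\) be a positive clause with hull \(x\), and choose a point
\(\xi\in x\cap p_C\). No link voter approves \(p_C\), so each \(a_s\) lies
entirely to the left or entirely to the right of \(\xi\). If \(j\) is a variable
of \(C\), then \(x\) meets \(b_j\), which lies to the right of \(z_0\). Since
\(x\) does not meet \(h_0\), it lies to the right of \(h_0\). As \(a_0\) meets
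\(h_0\), it lies to the left of \(\xi\). Using \(b_{j-1}\) and \(h_t\) in the
same way shows that \(a_t\) lies to the right of \(\xi\). Hence, for some
\(i\in[t]\), the point \(\xi\) has \(a_{i-1}\) on its left and \(a_i\) on its
right. This variable is true, and
\[
  \xi\in b_{i-1}\cap b_i\cap(z_{i-1},z_i).
\]

We show that \(i\) occurs in \(C\). The hull \(x\) contains \(\xi\), so it
approves \(b_{i-1}\) and \(b_i\). By construction, the first variable of \(C\) is
then at most \(i\), and the last is at least \(i\). If \(i\) does not occur in
\(C\), it lies strictly between two consecutive variables of \(C\). The padded
interval of the corresponding blocker contains \(J_{i-1}\) and \(J_{i+1}\), so
this blocker approves \(b_{i-2}\) and \(b_{i+1}\). By \eqref{eq:links}, it
contains \([z_{i-1},z_i]\), and hence \(\xi\). It therefore approves \(p_C\),
contrary to the construction. So \(C\) is satisfied.

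The construction is symmetric in voters and projects. The same argument shows
that every negative clause has a variable \(i\) for which \(b_{i-1}\) lies
entirely to the left of \(b_i\). These two intervals intersect whenever \(i\) is
true. Hence \(i\) is false, and the negative clause is satisfied too.

\paragraph{Running times.}
The profile has \(\sqrt m=O(\nu)\) and \(d\le\max_i|A_i|=O(\nu)\). An algorithm
with either of the stated running times would decide the original formula in time
\(2^{o(\nu)}\), contradicting ETH. \qed

\end{document}
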